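# A short proof of exact penalization for bilevel programs over a polytope with a linear vector lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimistic bilevel programs in which the leader minimizes a concave function, the follower chooses a weakly efficient solution of a linear multi-objective program, and the joint constraints define a nonempty polytope. We prove the exact penalty theorem of Ankhili and Mansouri by extending one inequality from the vertices to the whole polytope. The same inequality gives the existence of solutions and the exact threshold for the penalty parameter. Their upper bound on this threshold is false as printed. We give a counterexample and prove the bound with a corrected denominator.

*Keywords:* Bilevel programming; Multiple objective programming; Concave minimization; Exact penalty

## 1. Introduction

In a bilevel program, a leader selects $x$ and a follower answers by solving a problem that depends on $x$. When the follower has several objectives, the admissible answers are the efficient or weakly efficient points of that problem. The leader then faces an implicit and generally nonconvex constraint, which it is natural to move into the objective as a penalty.

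This note concerns the problem

$$(P)\qquad \operatorname*{Min}_{x,y}\ \{F(x,y):\ x\in X,\ x\ge 0,\ y\in\mathscr E(x)\},$$

where $\mathscr E(x)$ is the set of weakly efficient solutions of

$$MOP(x)\qquad \operatorname*{Min}_{y}\ \{Cy:\ Ax+By\le b,\ y\ge 0\}.$$

Here $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is concave, $X\subset\mathbb R^n$, $C\in\mathbb R^{r\times m}$, $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $b\in\mathbb R^p$.

Bonnel and Morgan (2006) treated general problems of this kind by an exterior penalty. Ankhili and Mansouri (2009) adapted to $(P)$ a penalty $h$ inspired by Bolintineanu and El Maghri (1997). Their main result, Theorem 3.3, assumes that the joint constraints define a nonempty polytope and has two parts:

1. The penalty is exact: for a large finite parameter, the penalized problem has the same solutions as $(P)$.
2. The threshold parameter is at most $(M^*-m^*)/M$. The numerator is the oscillation of $F$, and $M$ is a least positive value of $h$ at certain vertices.

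Their proof passes through two existence theorems, a convergence theorem for sequences of penalized solutions, and a lemma comparing two parameters. A separate argument by contradiction is used for the bound. For the linear case, see also Zheng and Wan (2011), and Calvete and Galé (2011) for the existence of an optimal vertex.

The closest general result is that of Le Thi, Pham Dinh and Muu (1999), later extended by Le Thi, Pham Dinh and Huynh (2012). It says that a nonnegative concave penalty with a nonempty zero set is exact for concave minimization over a polytope. A sufficient parameter is an objective gap divided by the least positive value of the penalty at a vertex. Together with Lemma 3.1 below, it already implies part 1 and the corrected form of part 2. The use of concavity and vertices for this purpose goes back at least to Raghavachari (1969). It is also known that exactness can be expressed by a global inequality, and the least parameter through quotients of objective gap by violation; see Burke (1991), Dolgopolik (2016) and Peng et al. (2026). None of these ideas is claimed here, and none of these results is invoked in the proof.

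The contribution is a shorter argument. The usual vertex proof has three stages. It takes an optimal vertex of the penalized problem, shows by contradiction that this vertex is feasible, and then makes a further comparison to handle the other solutions. We instead choose the parameter so that one inequality holds at the finitely many vertices. Concavity extends this inequality to the polytope, and both solution sets are read off from its equality case. No solution of either problem is needed beforehand, and there is no limit or argument by contradiction. The parameter chosen turns out to be the exact threshold. We cite the 1999 theorem from memory, so this comparison is with the usual argument and not with the text of that paper.

One qualification is necessary. Part 2 cannot be proved as printed, because its constant $M$ takes into account only the vertices lying over vertices of the leader's constraint set. We prove it with all vertices of the joint polytope taken into account, and we show that the printed version fails.

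Section 2 fixes the assumptions. Section 3 contains the theorem and its proof. Section 4 gives two linear examples, the second of which is the counterexample.

## 2. Preliminaries

Put

$$X^+=\{x\in X:x\ge0\},\qquad Y(x)=\{y\in\mathbb R^m: Ax+By\le b,\ y\ge0\},$$

$$K=\{(x,y):x\in X^+,\ y\in Y(x)\}.$$

Vector inequalities are componentwise, $C_j$ is the $j$th row of $C$, and $e=(1,\dots,1)^{\mathrm T}\in\mathbb R^r$.

**Definition 2.1.** A point $y\in Y(x)$ is *weakly efficient*, written $y\in\mathscr E(x)$, if no $u\in Y(x)$ satisfies $C_ju<C_jy$ for all $j$.

Apart from the concavity of $F$, our only assumption is

$$(H)\qquad K\text{ is a nonempty polytope, that is, a nonempty bounded polyhedron.}$$

**Remark 2.1.** Ankhili and Mansouri assume that $X^+$ is a (nonempty) polytope and that the sets $Y(x)$, $x\in X^+$, are nonempty and lie in one compact set. These assumptions imply $(H)$.

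We write $V(Q)$ for the vertex set of a polytope $Q$, and $V=V(K)$. The one fact we need about polytopes is that $V$ is finite and $K$ is its convex hull.

## 3. Exact penalization of $(P)$

For $(x,y)\in K$, the penalty of Ankhili and Mansouri is

$$h(x,y)=\max\{t:\ u\in Y(x),\ Cu+te\le Cy\}=\max_{u\in Y(x)}\ \min_{j}\,C_j(y-u).$$

The maximum is attained because $Y(x)$ is nonempty and compact. For $\mu>0$, the penalized problem is

$$(P_\mu)\qquad \operatorname*{Min}_{z\in K}\ F(z)+\mu h(z).$$

Let $\mathscr A$ and $\mathscr A_\mu$ be the solution sets of $(P)$ and $(P_\mu)$. The first two assertions of the next lemma are due to Ankhili and Mansouri. We include their short proofs.

**Lemma 3.1.** *Assume $(H)$. Then:*

(i) *$h\ge0$ on $K$, and $\{z\in K:h(z)=0\}$ is the feasible set of $(P)$;*

(ii) *$h$ is concave on $K$;*

(iii) *$h$ vanishes at some vertex of $K$.*

**Proof.** (i) The choice $u=y$ gives $h(x,y)\ge0$. The inequality $h(x,y)>0$ says exactly that some $u\in Y(x)$ has $C_ju<C_jy$ for all $j$.

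(ii) Let $(x,y)=\sum_i\lambda_i(x_i,y_i)$ be a convex combination of points of $K$. Take $u_i\in Y(x_i)$ with $Cu_i+h(x_i,y_i)e\le Cy_i$, and set $u=\sum_i\lambda_iu_i$. Then $(x,u)\in K$ by convexity, and $Cu+\sum_i\lambda_ih(x_i,y_i)e\le Cy$. Hence $h(x,y)\ge\sum_i\lambda_ih(x_i,y_i)$.

(iii) The linear function $(x,y)\mapsto C_1y$ attains its minimum over $K$ at a vertex $(x,y)$. No $u\in Y(x)$ has $C_1u<C_1y$, so $h(x,y)=0$. □

Let $V_+=\{v\in V:h(v)>0\}$. By (iii), we may define

$$F_0=\min_{v\in V\setminus V_+}F(v),\qquad \mu_0=\max\left(\{0\}\cup\left\{\frac{F_0-F(v)}{h(v)}:v\in V_+\right\}\right).\tag{3.1}$$

Following Ankhili and Mansouri, we also put

$$\mu^*=\inf\{\mu>0:\mathscr A\cap\mathscr A_\mu\ne\emptyset\},\qquad m^*=\min_KF,\qquad M^*=\max_KF.$$

**Theorem 3.1.** *Assume that $F$ is concave and that $(H)$ holds.*

(1) *For every $\mu>\mu_0$ we have $\mathscr A_\mu=\mathscr A\neq\emptyset$, and both problems have optimal value $F_0$.*

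(2) *We have $\mu^*=\mu_0$. If $M>0$ satisfies $h\ge M$ on $V_+$, then*

$$\mu^*\le\frac{F_0-m^*}{M}\le\frac{M^*-m^*}{M}.$$

*In particular, one may take $M=\min_{V_+}h$ when $V_+\neq\emptyset$.*

**Proof.** (1) By (3.1), the concave function $F+\mu_0h$ is at least $F_0$ at every vertex, hence on all of $K$. That is,

$$F+\mu h\ \ge\ F_0+(\mu-\mu_0)h\qquad\text{on }K.\tag{3.2}$$

For $\mu>\mu_0$, it follows that $F+\mu h\ge F_0$ on $K$, with equality exactly on

$$S=\{z\in K:\ h(z)=0,\ F(z)=F_0\}.$$

This set is nonempty by the definition of $F_0$, so $\mathscr A_\mu=S$. Problem $(P)$ minimizes the same function $F+\mu h$ over the subset $\{h=0\}$ of $K$, which contains $S$. So $\mathscr A=S$ as well.

(2) If $0<\mu<\mu_0$, a vertex $v$ attaining the maximum in (3.1) has $F(v)+\mu h(v)<F_0$, whereas $F+\mu h=F_0$ on $\mathscr A$. Thus $\mathscr A\cap\mathscr A_\mu=\emptyset$, and with (1) this gives $\mu^*=\mu_0$. Finally, $m^*\le F_0\le M^*$, and every number in the maximum in (3.1) is at most $(F_0-m^*)/M$. □

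**Remark 3.1** (The printed constant). In place of $\min_{V_+}h$, Ankhili and Mansouri use

$$\widetilde M=\min\{h(x,y):\ x\in V(X^+),\ y\in V(Y(x))\setminus\mathscr E(x)\}.$$

This is the reading indicated by their hypothesis and their proof. The literal reading of their formula is discussed in Example 4.2.

If $(x,y)$ is a vertex of $K$, then $y$ is a vertex of $Y(x)$. So, whenever $\widetilde M$ is defined, Theorem 3.1 gives their bound provided that every $(x,y)\in V_+$ has $x\in V(X^+)$. Their proof assumes such a property tacitly, by taking penalized solutions with $x\in V(X^+)$. It holds, for instance, when $A=0$, but not in general.

**Remark 3.2** (The algorithm). For every $\mu>0$, the concave function $F+\mu h$ attains its minimum over $K$ at a vertex. Algorithm 3.1 of Ankhili and Mansouri solves $(P_{\mu_k})$ along a sequence $\mu_k\nearrow+\infty$ and stops when the solution found has $h=0$. Such a point solves $(P)$, since it is feasible and $F+\mu_kh=F$ on the feasible set. By Theorem 3.1, the algorithm stops no later than the first $k$ with $\mu_k>\mu_0$.

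## 4. The linear case: two examples

**Example 4.1.** In the numerical example of Ankhili and Mansouri, $F(x,y)=x-4y$, $C=(1,2)^{\mathrm T}$ and $X^+=[0,3]$. The constraints reduce to

$$K=\{(x,y):\ 2\le x\le3,\ 3-x\le y\le x/2\}.$$

The set $Y(x)$ is empty for $x<2$, so their standing assumptions fail, but $(H)$ holds. We have $h(x,y)=x+y-3$, and the values at the vertices are as follows.

| $v$ | $(2,1)$ | $(3,0)$ | $(3,3/2)$ |
|---|---|---|---|
| $F(v)$ | $-2$ | $3$ | $-3$ |
| $h(v)$ | $0$ | $0$ | $3/2$ |

Hence $F_0=-2$ and $\mu^*=2/3$. This explains the change of solution between $\mu=0.66$ and $\mu=0.67$ in the table of their Section 4. (Their Section 3 computes with $2h$, which halves the threshold.)

**Example 4.2** (The printed bound fails). Fix $0<\varepsilon<1$, and take

$$X^+=[0,2],\qquad F(x,y)=-y_1,\qquad Cy=(y_2,\ y_1+y_2)^{\mathrm T},$$

$$Y(x)=\{y\in\mathbb R^2_+:\ y_1\le x,\ y_1\le2-x,\ \varepsilon y_1\le y_2\le1\}.$$

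Every $Y(x)$ contains $0$ and lies in $[0,1]^2$. The point $u=0$ minimizes both of the follower's objectives, so $h(x,y)=y_2$ and $\mathscr E(x)=\{0\}$.

At the two vertices of $X^+$ we have $Y(0)=Y(2)=\{0\}\times[0,1]$, whose only vertex outside $\mathscr E(x)$ is $(0,1)$. All hypotheses of Theorem 3.3 of Ankhili and Mansouri are therefore satisfied, with

$$\widetilde M=1,\qquad M^*=0,\qquad m^*=-1.$$

Their bound would give $\mu^*\le1$. However, the vertices $(x,y_1,y_2)$ of $K$ are

$$(0,0,0),\quad(2,0,0),\quad(0,0,1),\quad(2,0,1),\quad(1,1,1),\quad(1,1,\varepsilon),$$

and (3.1) gives $F_0=0$ and $\mu^*=1/\varepsilon>1$. One can also check the failure directly. The objective $F+\mu h$ vanishes on the feasible set of $(P)$, but it equals $-1+\mu\varepsilon<0$ at $(1,1,\varepsilon)$ whenever $\mu<1/\varepsilon$.

Since $\varepsilon$ is arbitrary, no finite function of $M^*$, $m^*$ and $\widetilde M$ alone bounds $\mu^*$. The corrected constant is $\min_{V_+}h=\varepsilon$, and with it the bounds in Theorem 3.1(2) are equalities.

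Read literally, the printed formula for the denominator ranges over $x\in V(X^+)$ and all $y\in Y(x)$ with $y\notin\mathscr E(x)\cap V(Y(x))$. Here these are the points $y=(0,s)$ with $0<s\le1$. The infimum of $h$ over them is $0$, so that reading gives no finite bound.
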